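# Photonic classical shadows with the fewest interferometers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows give access to many properties of a multiphoton state, at the price of repeatedly reprogramming an interferometer. Since reprogramming is expensive, one would like to know how much of it is needed. Here, we show that the answer is encoded in the eigenvalues $s_{\lambda_k}$ of the shadow channel: exactly $1/s_{\lambda_d}$ configurations are necessary and sufficient for unbiased estimation of all observables of degree at most $d$, at every photon number. This optimum is reached by one fixed interferometer preceded by a layer of phase shifters. We then remove reconfiguration altogether. To determine a state of $n$ photons in $m$ modes, a static interferometer needs $\Theta(m+m^2/n)$ outputs, and exactly $4m-4$ once $n\geq 3m-7$. We also find the optimal number of threshold detectors up to a constant factor. Special cases prove a numerical observation and a conjecture of Banchi, Kolthammer and Kim.

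## I. Introduction

Randomized measurements allow many properties of a quantum state to be predicted from one data set, its classical shadow [1]. Thomas, Chabaud and Emeriau [2] brought this method to photonic processors, using Haar-random passive interferometers and photon-number resolving (PNR) detectors. Their experiments involve two hardware costs that a count of samples does not capture. The chip must be reconfigured many times, and emulating PNR detection of $n$ photons in $m$ modes takes $mn$ threshold detectors.

Their measurement channel also has a curious feature. Its eigenvalues $s_{\lambda_k}$, computed in [3], do not depend on the photon number, and their reciprocals are integers. This suggests a question: *how small can the ensemble of interferometers be made before observables of a given degree become invisible, and is this what these integers count?*

The closest earlier work concerns full tomography. Banchi, Kolthammer and Kim [4] derived a lower bound on the number of configurations, which equals $1/s_{\lambda_n}$, and observed numerically that Haar-random configurations attain it. Recent experiments use this minimal number [5]. For multiphoton states, we know of a proof of sufficiency only for two modes [6,7]. A general argument of Blomenhofer and Casarotti [8] can be applied to the problem, but leaves a gap of nearly a factor of two when $m\gg n$. Minimal ensembles for shadows have also been studied when arbitrary bases are available [9], which is not the case in linear optics.

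Alternatively, vacuum ancillas can replace reconfiguration [4,10,11]. Parameter counting suggests that about $2m$ outputs suffice at large photon number. Ref. [4] conjectured that one Haar-random interferometer with $O(m)$ outputs is tomographically complete in the regime $n\gtrsim m$.

Here, we determine the dimension of the visible space for every number of random configurations, in every degree. We show that tuning only $m-1$ input phases reveals as much as tuning the whole chip. For static interferometers, we prove the conjecture, find the optimal scaling for all $m$ and $n$, and show that the exact answer at large photon number is $4m-4$, about twice the parameter count.

## II. Classical shadows from finite ensembles

**Background.** Throughout, $m\geq2$ and $n\geq1$, photons are indistinguishable and devices are lossless. The $n$-photon space $\mathcal H_m^n$ has dimension $D_n=\binom{n+m-1}{n}$ and Fock basis $\{|\boldsymbol s\rangle\}$. An interferometer $U\in\mathbb U(m)$ acts on it as $\varphi(U)$. The operator space splits into irreducible representations,
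$$\mathscr L(\mathcal H_m^n)=\bigoplus_{k=0}^n\mathcal H_{\lambda_k}.$$
The summands with $k\le d$ make up the operators of degree at most $d$ in the $\hat a_i^\dagger\hat a_j$.

Let $\mathscr E_U$ denote dephasing in the basis $\{\varphi(U)^\dagger|\boldsymbol s\rangle\}$. Its Haar average is the shadow channel [2,3]
$$\mathscr M^{(n)}=\sum_{k=0}^n s_{\lambda_k}\Pi_{\lambda_k},\qquad \frac1{s_{\lambda_k}}=\frac{2k+m-1}{m-1}\binom{k+m-2}{k}=D_k+D_{k-1},\tag{1}$$
where $\Pi_{\lambda_k}$ projects onto $\mathcal H_{\lambda_k}$ and $D_{-1}=0$.

The *visible space* $\mathrm{VS}$ of a measurement scheme is the span of its effects [12]. Every observable in $\mathrm{VS}$ has an unbiased estimator. No other observable is determined by the statistics, because the states $\mathbb I/D_n\pm\epsilon Z$, with $Z\perp\mathrm{VS}$ Hermitian, cannot be told apart. A scheme is *complete* if $\mathrm{VS}=\mathscr L(\mathcal H_m^n)$.

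**Protocol.** Fix an ensemble $\mathcal U=(U_1,\dots,U_R)$ and a degree $d\le n$. On the $d$-photon sector, set $\mathscr M_{\mathcal U}=\frac1R\sum_j\mathscr E_{U_j}$. In first quantization, an observable of degree at most $d$ can be written
$$O=\binom nd^{-1}\sum_{|S|=d}A_S,\tag{2}$$
where $A$ is an observable on $\mathcal H_m^d$ and $S$ runs over sets of $d$ photons.

In each round, we choose $j$ uniformly, apply $U_j$ and count photons. We keep $d$ of the detected photons, chosen uniformly, which gives a pattern $\boldsymbol t$. We then output
$$\hat o=\langle\boldsymbol t|\varphi(U_j)\,\mathscr M_{\mathcal U}^{-1}(A)\,\varphi(U_j)^\dagger|\boldsymbol t\rangle.\tag{3}$$
This estimator is unbiased whenever $\mathscr M_{\mathcal U}$ is invertible, that is, whenever $\mathcal U$ is complete for $d$ photons.

**Number of configurations.** Our first result says that each new configuration reveals exactly a fraction $s_{\lambda_k}$ of $\mathcal H_{\lambda_k}$, until that space is exhausted.

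**Theorem 1 (Visible space of a finite ensemble).** *The visible space of any $R$ interferometers on $m$ modes is the direct sum of its intersections with the $\mathcal H_{\lambda_k}$, and*
$$\dim(\mathrm{VS}\cap\mathcal H_{\lambda_k})\leq\min\{1,Rs_{\lambda_k}\}\,\dim\mathcal H_{\lambda_k}.\tag{4}$$
*Equality holds with probability one, simultaneously for all $n$ and all $k\le n$, in each of the following cases:*

1. *the $U_j$ are independent and Haar-random;*
2. *$U_j=FT_j$, where $F$ is a single Haar-random unitary and the $T_j$ are diagonal with independent uniform phases.*

*In particular, for every $n\ge d$, the least number of configurations making all observables of degree at most $d$ visible is $1/s_{\lambda_d}$.*

The inequality is the counting argument of [4], and our contribution is the equality. The proof, in Appendix B, degenerates the interferometers until the question becomes one of polynomial interpolation.

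**Sample complexity.** Theorem 1 concerns bias. A standard concentration argument shows that a logarithmic excess of configurations also controls the variance.

**Proposition 1 (Variance).** *Draw $R\geq 8s_{\lambda_d}^{-1}\ln(D_d^2/\delta)$ independent Haar-random interferometers. With probability at least $1-\delta$, the estimator (3) is unbiased and satisfies $\mathrm{Var}[\hat o]\leq 2s_{\lambda_d}^{-1}\,\mathrm{tr}(A^2)$, simultaneously for all $n\ge d$, all states and all $A$.*

**Static interferometers.** We now send the state, together with vacuum ancillas, through one fixed interferometer on $M$ modes. Let $M_{\rm PNR}(m,n)$ be the least $M$ for which photon counting at the outputs can be complete. Define
$$\kappa=1+\left\lceil\frac{3m-5}{n+2}\right\rceil,\qquad K=\kappa(2m-\kappa).\tag{5}$$
Then $2\le\kappa\le m$ and $4m-4\le K\le 4m+6m^2/(n+2)$.

**Theorem 2 (Static interferometers).** *For all $m\ge2$ and $n\ge1$,*
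$$\max\Big\{4m-4,\ 2m-1+\frac{(m-1)^2}{n}\Big\}\leq M_{\rm PNR}(m,n)\leq K,$$
*and a Haar-random interferometer on $M\ge K$ modes is complete with probability one. Hence $M_{\rm PNR}(m,n)=\Theta(m+m^2/n)$, and*
$$M_{\rm PNR}(m,n)=4m-4\qquad\text{whenever } n\geq3m-7.$$

For $n\geq m$ we have $K\le8m$, which proves the conjecture of [4]. The theorem also shows that the counting condition in the Corollary of [4] is not sufficient for completeness. For $m=3$ and $n=4$, that condition holds with seven outputs, but eight are needed.

The number $4m-4$ is familiar from phase retrieval, where that many generic intensities determine a vector up to phase [13], although fewer sometimes suffice [14]. In our setting the lower bound has no exceptions. For $\kappa=2$, our construction uses an embedding of $\mathbb P^{m-1}\times\mathbb P^{m-1}$ due to Abdesselam and Chipalkatti [15]. The embedding property yields completeness for sufficiently large $n$. The main step of Appendix C is a degree bound that makes this threshold linear in $m$ and covers every $\kappa$.

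**Threshold detectors.** Finally, we place threshold detectors behind the static interferometer, for states with a known photon number $n$. Let $M_{\rm coinc}$ be the least number of detectors for which the $n$-fold coincidences alone can be complete. Let $M_{\rm click}$ be the least number when all click patterns are used.

**Theorem 3 (Threshold detectors).** *For all $m\ge2$ and $n\ge1$,*
$$n+2m-2+\frac{(m-1)^2}{n}\leq M_{\rm coinc}\leq n+K-1,$$
$$M_{\rm click}=\Theta\Big(\frac{m^2}{n}+m\log\Big(2+\frac nm\Big)\Big).$$
*Haar-random interferometers attain the upper bounds with probability one.*

Thus $n+4m-5$ detectors suffice once $n\ge3m-7$, which extends the value $n+3$ used for two modes [11]. When $n\gg m$, completeness is possible with far fewer detectors than photons. The proof is in Appendix D.

## III. Applications

We evaluate these results at the sizes of the experiments in [2]. The comparisons concern visibility only, since additional configurations also serve to reduce variance.

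**Application 1: Correlators and invariants.** For $m=4$, the first values of $1/s_{\lambda_d}$, starting at $d=1$, are $5,14,30,55$. The two-mode correlators and Lie-algebraic invariants measured in [2] are functions of expectation values of degree at most two. They are therefore determined by 14 phase patterns, whatever the photon number. The whole three-photon state is determined by 30 patterns. The experiment used 1100 unitaries.

**Application 2: Replacing pseudo-PNR detection.** For $m=n=4$, we have $K=15$. A static interferometer with 18 threshold detectors is then complete from four-fold coincidences alone. More generally, for $n=m$, fewer than $9m$ detectors and no reconfiguration suffice. Pseudo-PNR detection uses $m^2$ detectors behind a programmable chip.

## IV. Discussions

We have shown that the inverse eigenvalues of the photonic shadow channel count the configurations needed in each degree. One layer of tunable phases achieves this count. With vacuum ancillas no tuning is needed, and we have determined the optimal scaling of the number of detectors of either type.

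Our variance bound covers independent Haar-random ensembles with a logarithmic excess. We prove no variance bound at the exact thresholds, for phase-only ensembles, or for static devices, and these may be poorly conditioned. Reconstruction from a static device also involves a linear system with $D_n^2$ unknowns. The exact value of $M_{\rm PNR}$ for $2\le n<3m-7$ remains open in general, as does the exact trade-off between ancillas and configurations.

# Appendix

**Table of Contents.** A. Background. B. Number of configurations. C. Static interferometers. D. Threshold detectors.

## Appendix A: Background

### 1. Notations

We set $r=m-1$, $z_k=D_k-D_{k-1}$ and $R_k=D_k+D_{k-1}=1/s_{\lambda_k}$. Note that $z_k$ is the number of monomials of degree $k$ in $m-1$ variables.

A *form* is a homogeneous polynomial, and $a\cdot x=\sum_ia_ix_i$ involves no conjugation. We write $P_k$ for the polynomials in $x,y\in\mathbb C^m$ that are homogeneous of degree $k$ in each of $x$ and $y$, and put $q=x\cdot y$. A *product form* is an element $(a\cdot x)(b\cdot y)$ of $P_1$. For a subspace $W\subseteq P_1$, $W^n$ is the span of its $n$-fold products. Elementary symmetric polynomials are written $\mathsf e_p$.

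### 2. Operators as polynomials

View $\mathcal H_m^n$ as the symmetric subspace of $(\mathbb C^m)^{\otimes n}$. The *symbol* of $O$ is $(y^{\otimes n})^TO\,x^{\otimes n}$. Symbols identify $\mathscr L(\mathcal H_m^n)$ with $P_n$, and the map $O\mapsto\varphi(U)^\dagger O\varphi(U)$ becomes the substitution $(x,y)\mapsto(Ux,\bar Uy)$. Operators of degree at most $d$ correspond to $q^{n-d}P_d$.

Let $H_k\subseteq P_k$ be the kernel of $\sum_i\partial_{x_i}\partial_{y_i}$. By the theory of complex spherical harmonics [16], the $H_k$ are inequivalent irreducible representations and
$$P_k=H_k\oplus qP_{k-1}.\tag{A1}$$
Thus $\mathcal H_{\lambda_k}$ corresponds to $q^{n-k}H_k$. We identify it equivariantly with $Q_k=P_k/qP_{k-1}$, which has dimension $D_k^2-D_{k-1}^2=R_kz_k$.

An $M$-mode interferometer with vacuum ancillas acts through an $M\times m$ isometry. To its rows $a_i^T$ we attach the product forms $\ell_i=(a_i\cdot x)(\bar a_i\cdot y)$. The effect of the outcome $\boldsymbol s$ has symbol
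$$\frac{n!}{\boldsymbol s!}\,\ell_1^{s_1}\cdots\ell_M^{s_M}.\tag{A2}$$

### 3. From complex examples to random interferometers

**Lemma 1.** *Let $\mathcal F$ be a finite set of forms of degree $n$ in $M\geq m$ variables. Suppose that $\{h(\ell_1,\dots,\ell_M):h\in\mathcal F\}$ spans $P_n$ for some product forms $\ell_i$, possibly zero. Then it spans $P_n$ almost surely for the forms of a Haar-random $M$-mode interferometer.*

*Proof.* Write $\ell_i=(a_i\cdot x)(b_i\cdot y)$. Some minor of order $\dim P_n$ of the coefficient matrix is a nonzero polynomial $p(a,b)$. Then $p(a,\bar a)$ is a nonzero polynomial in the real and imaginary parts of $a$. It is therefore almost surely nonzero when the $a_i^T$ are the rows of a complex Gaussian matrix $G$.

The isometry $G(G^\dagger G)^{-1/2}$ is Haar-distributed. Replacing $G$ by it amounts to invertible linear changes of $x$ and of $y$, which preserve spanning. ∎

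## Appendix B: Number of configurations

### 1. Reduction to a determinant

For $g\in\mathrm{GL}_m(\mathbb C)$, let $\ell_i^g=y^Tg^{-1}E_{ii}\,g\,x$, where $E_{ii}$ is a diagonal matrix unit. Let $Z_k(g)\subseteq Q_k$ be spanned by the classes of the $z_k$ monomials of degree $k$ in $\ell_1^g,\dots,\ell_{m-1}^g$.

**Lemma 2.** *The visible space of $(U_1,\dots,U_R)$ is $\bigoplus_{k=0}^n\sum_{j=1}^RZ_k(U_j)$.*

*Proof.* The projectors $|\boldsymbol s\rangle\langle\boldsymbol s|$ span the operators fixed by all diagonal unitaries. This fixed space is the direct sum of the fixed spaces of the $Q_k$.

By averaging over diagonal unitaries, the fixed space of $Q_k$ is the image of that of $P_k$, which is spanned by the monomials in $x_1y_1,\dots,x_my_m$. Modulo $q$ we can eliminate $x_my_m$, which leaves $Z_k(\mathbb I)$. Conjugating by $U_j$ and summing over $j$ gives the claim. ∎

This proves the direct sum statement in Theorem 1 and inequality (4).

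For $R=R_k$, the spaces $Z_k(g_1),\dots,Z_k(g_R)$ come with exactly $\dim Q_k$ generators. Let $\mathsf D_k(g_1,\dots,g_R)$ be their determinant in a fixed basis of $Q_k$. We must show that it is almost surely nonzero. The case $k=0$ is trivial, so we fix $k\geq1$.

### 2. Interpolation nodes

The following nodes are built with the symmetrization used for Gaussian cubature in [17].

**Lemma 3.** *There are vectors $v_1,\dots,v_{R_k}\in\mathbb C^m$ with no zero coordinate, and nonzero numbers $c_j$, such that:*

*(a) no nonzero form of degree $k$ vanishes at every $v_j$;*

*(b) $\sum_jc_jh(v_j)=0$ for every form $h$ of degree $2k-1$.*

*Proof.* For $t\in\mathbb C^r$, let $v(t)=(1,\mathsf e_1(t),\dots,\mathsf e_r(t))$ and $\Delta(t)=\prod_{i<l}(t_i-t_l)$. If $h\neq0$ is a form, then $h(v(t))$ is a nonzero symmetric polynomial of degree at most $\deg h$ in each variable.

Choose disjoint sets $X,Y$ of positive reals with $|X|=k+r$ and $|Y|=k+r-1$. The nodes are the vectors $v(I)$, where $I$ is an $r$-element subset of $X$ or of $Y$. There are $D_k+D_{k-1}$ of them, and their coordinates are positive.

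Suppose that $h$ has degree $k$ and vanishes at the nodes. Then $h(v(t))\Delta(t)$ vanishes on the grid $X^r$ and has degree at most $k+r-1<|X|$ in each variable. It is therefore zero, which proves (a).

For $\tau\in X\cup Y$, set $\gamma_\tau=\prod_{\tau'\ne\tau}(\tau-\tau')^{-1}$, with $\tau'$ ranging over $X\cup Y$. The leading coefficient in Lagrange's formula on these $2k+2r-1$ points gives
$$\sum_{\tau\in X}\gamma_\tau p(\tau)=-\sum_{\tau\in Y}\gamma_\tau p(\tau)\qquad\text{if }\deg p\le2k+2r-3.$$
If $\deg h=2k-1$, then $h(v(t))\Delta(t)^2$ has degree at most $2k+2r-3$ in each variable. Applying the identity in all $r$ variables and dividing by $r!$ yields
$$\sum_{I\subseteq X,\,|I|=r}\gamma_I\Delta(I)^2h(v(I))=(-1)^r\sum_{I\subseteq Y,\,|I|=r}\gamma_I\Delta(I)^2h(v(I)),$$
where $\gamma_I=\prod_{\tau\in I}\gamma_\tau$. All the coefficients are nonzero, which proves (b). ∎

**Lemma 4.** *The classes of $(v_j\cdot y)^k(w\cdot x)^k$, for $1\le j\le R_k$ and $w\cdot v_j=0$, span $Q_k$.*

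*Proof.* Let $\Lambda$ be a linear functional on $P_k$ that vanishes on these polynomials and on $qP_{k-1}$. It is determined by
$$\phi(v,w)=\Lambda\big((v\cdot y)^k(w\cdot x)^k\big).$$
Vanishing on $qP_{k-1}$ gives $\sum_i\partial_{v_i}\partial_{w_i}\phi=0$. By (A1), to conclude that $\Lambda=0$ it suffices to show that $v\cdot w$ divides $\phi$.

By hypothesis, $\phi(v_j,w)=(v_j\cdot w)\psi_j(w)$ for forms $\psi_j$ of degree $k-1$. Define
$$G(u,w)=\sum_jc_j(u\cdot v_j)^k\psi_j(w),\qquad E=\sum_iw_i\partial_{u_i}.$$
Lemma 3(b) gives
$$EG=k\sum_jc_j(u\cdot v_j)^{k-1}\phi(v_j,w)=0.$$
In the Bargmann inner product, $E^\dagger=\sum_iu_i\partial_{w_i}$ and $[E^\dagger,E]=\sum_i(u_i\partial_{u_i}-w_i\partial_{w_i})$. Since $G$ has bidegree $(k,k-1)$, we get $\|EG\|^2=\|E^\dagger G\|^2+\|G\|^2$. Hence $G=0$.

Let $\mathcal C_e\subseteq\mathbb C^{R_k}$ be the space of vectors $(h(v_j))_j$, with $h$ a form of degree $e$. Lemma 3(a) gives $\dim\mathcal C_k=D_k$. After multiplying by a linear form, it also gives $\dim\mathcal C_{k-1}=D_{k-1}$. By Lemma 3(b), these two spaces are orthogonal for the nondegenerate bilinear form with diagonal entries $c_j$. Their dimensions sum to $R_k$, so $\mathcal C_k^\perp=\mathcal C_{k-1}$.

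Powers of linear forms span the forms of degree $k$. Thus $G=0$ says that $(\psi_j(w))_j\in\mathcal C_k^\perp=\mathcal C_{k-1}$ for all $w$. Taking coefficients in $w$, we obtain $\psi(v,w)$ of bidegree $(k-1,k-1)$ with $\psi(v_j,w)=\psi_j(w)$. For each $w$, the form $\phi(v,w)-(v\cdot w)\psi(v,w)$ vanishes at every node. It is zero by Lemma 3(a). ∎

### 3. Proof of Theorem 1

We use a degeneration of the diagonal matrices to commuting nilpotent matrices, of the kind studied in [18]. Let $\mathbf 1_i$ be the standard basis vectors and $\mathbf 1$ their sum. For $i<m$, set
$$N_i(\epsilon)=(\mathbf 1+\epsilon\mathbf 1_i)(\mathbf 1_i-\mathbf 1_m)^T.$$
Then $N_iN_l=\epsilon\,\delta_{il}N_i$. For $\epsilon\ne0$, the $N_i/\epsilon$ are thus rank-one idempotents whose pairwise products vanish. Hence there is $F_\epsilon\in\mathrm{GL}_m(\mathbb C)$ with $N_i=\epsilon F_\epsilon^{-1}E_{ii}F_\epsilon$ for all $i<m$.

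Take $R=R_k$, $T_j=\mathrm{diag}(v_j)^{-1}$ and $g_j=F_\epsilon T_j$. As $\epsilon\to0$,
$$\epsilon\,\ell_i^{g_j}=y^TT_j^{-1}N_i(\epsilon)T_jx\ \longrightarrow\ (v_j\cdot y)\Big(\frac{x_i}{v_{j,i}}-\frac{x_m}{v_{j,m}}\Big).$$
The $m-1$ linear forms in the last bracket are a basis of $\{w\cdot x:w\cdot v_j=0\}$. By Lemma 4, the limiting monomials span $Q_k$. So $\epsilon^{k\dim Q_k}\mathsf D_k(g_1,\dots,g_R)$ has a nonzero limit.

Therefore $\mathsf D_k(FT_1,\dots,FT_R)$ is a nonzero holomorphic function on $\mathrm{GL}_m(\mathbb C)\times(\mathbb C^*)^{mR}$. This connected group is the complexification of $\mathbb U(m)\times\mathbb U(1)^{mR}$, so the restriction to that subgroup is not identically zero. A nonzero real-analytic function on a connected manifold vanishes only on a null set. Thus $\mathsf D_k\neq0$ almost surely in case 2. In particular, $\mathsf D_k$ is not identically zero on $\mathbb U(m)^R$, and the same conclusion holds in case 1.

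In both cases, almost surely,
$$Q_k=Z_k(U_1)\oplus\dots\oplus Z_k(U_{R_k}),$$
with summands of dimension $z_k$. Discarding or adding configurations gives equality in (4) for every $R$. These events do not involve $n$, and there are countably many values of $k$, so they hold simultaneously. Finally, $R_k$ increases with $k$, which gives the last assertion. ∎

### 4. Proof of Proposition 1

We use the matrix Chernoff bound [19]. If $X_1,\dots,X_R$ are independent $N\times N$ matrices with $0\le X_j\le L\,\mathbb I$ and $\mathbb E X_j=\mathbb I$, then $\sum_jX_j\geq\frac R2\mathbb I$ except with probability at most $Ne^{-R/(8L)}$.

Each $\mathscr E_U$ is an orthogonal projector on $\mathscr L(\mathcal H_m^d)$. By (1), the bound applies to
$$X_j=(\mathscr M^{(d)})^{-1/2}\mathscr E_{U_j}(\mathscr M^{(d)})^{-1/2},$$
with $L=1/s_{\lambda_d}$ and $N=D_d^2$. Hence, with probability at least $1-\delta$,
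$$\mathscr M_{\mathcal U}\ge\tfrac12\mathscr M^{(d)}\ge\tfrac12s_{\lambda_d}\mathbb I.$$

Given $j$, the pattern $\boldsymbol t$ is distributed as the outcome obtained from the $d$-photon marginal $\rho_d$. With $B=\mathscr M_{\mathcal U}^{-1}(A)$, we get
$$\mathbb E\,\hat o=\mathrm{tr}\big(\rho_d\,\mathscr M_{\mathcal U}(B)\big)=\mathrm{tr}(\rho_dA)=\mathrm{tr}(\rho O).$$
Bounding each outcome probability by one gives
$$\mathbb E\,\hat o^2\le\frac1R\sum_j\mathrm{tr}\big(B\,\mathscr E_{U_j}(B)\big)=\mathrm{tr}\big(A\,\mathscr M_{\mathcal U}^{-1}(A)\big)\le2s_{\lambda_d}^{-1}\,\mathrm{tr}(A^2).\qquad∎$$

## Appendix C: Static interferometers

By (A2), a static interferometer is complete exactly when $W^n=P_n$, where $W=\mathrm{span}\{\ell_1,\dots,\ell_M\}$.

### 1. Lower bounds in Theorem 2

Completeness requires $\binom{n+M-1}{n}\geq D_n^2$, that is,
$$\prod_{i=1}^n\Big(1+\frac{M-1}{i}\Big)\geq\prod_{i=1}^n\Big(1+\frac ri\Big)^2.\tag{C1}$$
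The inequality must then hold between the factors for some $i\le n$. This gives $M-1\geq2r+r^2/n$.

Suppose now that $M\le4m-5$. The complex $m\times m$ matrices of rank at most two form an algebraic cone of dimension $4m-4$. It therefore contains some $Z\ne0$ satisfying the $M$ linear equations $a_i^TZ\bar a_i=0$.

Write $Z=x_0y_0^T-x_1y_1^T$, taking $x_1=y_1=0$ if $Z$ has rank one. Every $\ell_i$, and hence every element of $W^n$, has the same value at $(x_0,y_0)$ and $(x_1,y_1)$. However, $x_0y_0^T$ is not a multiple of $x_1y_1^T$. So some $\ell\in P_1$ equals $1$ at the first point and $0$ at the second. Then $\ell^n\notin W^n$, and the interferometer is not complete.

### 2. A degree bound for doubly symmetric polynomials

**Lemma 5.** *Let $\phi(u_1,\dots,u_n;t_1,\dots,t_n)$ be a nonzero polynomial, symmetric in $u$ and separately in $t$, of degree at most $r\geq1$ in each variable. Expand $\phi(u;u+\xi)=\sum_\alpha c_\alpha(u)\xi^\alpha$. Then some $\alpha$ with $c_\alpha\ne0$ satisfies*
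$$(n+2)\big(\max_l\alpha_l-1\big)\leq3r-3.$$

*Proof.* We choose one coefficient of lowest order and bound its degree in one variable from both sides.

*The lowest-order part.* Let $\mathsf e=(\mathsf e_1,\dots,\mathsf e_n)$. By the fundamental theorem on symmetric polynomials, $\phi=\Psi(\mathsf e(u),\mathsf e(t))$, where $\Psi$ has total degree at most $r$ in its second argument. Let $\Psi_j(\zeta,\eta)$ be the nonzero part of $\Psi(\zeta,\zeta+\eta)$ of lowest degree $j$ in $\eta$. Then $j\leq r$.

Put $J_l=\partial\mathsf e(u)/\partial u_l$. Since $\mathsf e(u+\xi)=\mathsf e(u)+\sum_l\xi_lJ_l+O(\xi^2)$, we have $c_\alpha=0$ for $|\alpha|<j$. The part of degree $j$ in $\xi$ is $\Psi_j(\mathsf e(u),\sum_l\xi_lJ_l)$. It is nonzero, because $\mathsf e$ is surjective and the $J_l$ form a basis when the $u_l$ are distinct.

Let $B$ be the symmetric $j$-linear form associated with $\Psi_j(\mathsf e(u),\cdot)$. Its coefficients are polynomials in $u$. For $|\alpha|=j$,
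$$c_\alpha=\frac{j!}{\alpha!}B_\alpha,\qquad B_\alpha=B(J_1^{\alpha_1},\dots,J_n^{\alpha_n}),$$
where exponents indicate repeated arguments.

Among all $\alpha$ with $|\alpha|=j$ and $c_\alpha\ne0$, choose one minimizing $\sum_l\alpha_l^2$. Let $\mu=\alpha_i$ be its largest entry. The claim is immediate if $\mu\le1$, so assume $\mu\geq2$.

*Lower bound on the degree.* Let $l\ne i$, and suppose that $p=\mu-1-\alpha_l$ is positive. In $B_\alpha$, replace $p$ of the arguments $J_i$ by $J_i-J_l$. By multilinearity, the result is
$$\sum_{b=0}^p(-1)^b\binom pbB_{\alpha-b\mathbf 1_i+b\mathbf 1_l}.$$
For $1\le b\le p$, the shift changes the sum of squares by $2b(b-\mu+\alpha_l)<0$. These terms vanish by the choice of $\alpha$, so the sum equals $B_\alpha$.

By symmetry, $J_i-J_l$ vanishes when $u_i=u_l$, so its entries are divisible by $u_i-u_l$. Hence $(u_i-u_l)^p$ divides $c_\alpha$. These factors are coprime for different $l$, and therefore
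$$\deg_{u_i}c_\alpha\geq\sum_{l\ne i}(\mu-1-\alpha_l)=n(\mu-1)+1-j.\tag{C2}$$

*Upper bound on the degree.* In $\phi$, substitute $t_l=u_l+\xi_l$ for $l\neq i$ only, and let $\chi$ be the coefficient of $\prod_{l\ne i}\xi_l^{\alpha_l}$. It has degree at most $r$ in each of $u_i$ and $t_i$.

All coefficients of order below $j$ vanish, so $\chi=(t_i-u_i)^\mu\tilde\chi$. Here $\tilde\chi$ has degree at most $r-\mu$ in each of $u_i$ and $t_i$. Since $c_\alpha=\tilde\chi|_{t_i=u_i}$,
$$\deg_{u_i}c_\alpha\le2r-2\mu.\tag{C3}$$

Combining (C2) and (C3) gives $(n+2)(\mu-1)\le2r+j-3\le3r-3$. ∎

### 3. Upper bound in Theorem 2

Set $f(u)=\sum_{i=1}^mx_iu^{i-1}$ and $g(t)=\sum_{i=1}^my_it^{i-1}$. The map $\Lambda\mapsto\Lambda(f(u)g(t))$ identifies the linear functionals on $P_1$ with the polynomials in $(u,t)$ of degree at most $r$ in each variable.

Let $C(u,t)$ have degree exactly $\kappa$ in each variable, with $\kappa$ as in (5). Define $W_C\subseteq P_1$ as the common kernel of the functionals whose polynomials are multiples of $C$. These multiples form a space of dimension $(m-\kappa)^2$, so
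$$\dim W_C=m^2-(m-\kappa)^2=K.$$

Take $C_0=(t-u)^\kappa$. A polynomial is a multiple of $C_0$ exactly when its $t$-derivatives of order less than $\kappa$ vanish at $t=u$. Hence $W_{C_0}$ is spanned by the product forms $f(u)g^{(a)}(u)$, with $u\in\mathbb C$ and $0\le a<\kappa$.

**Proposition 2.** *We have $W_{C_0}^n=P_n$.*

*Proof.* Suppose that a functional $\Lambda\neq0$ on $P_n$ vanishes on $W_{C_0}^n$, and set
$$\phi(u;t)=\Lambda\Big(\prod_{l=1}^nf(u_l)g(t_l)\Big).$$
The $f(u)$ span the linear forms in $x$, and the $g(t)$ span those in $y$. So these products span $P_n$, and $\phi\ne0$. The other hypotheses of Lemma 5 hold by construction. Taylor's formula gives
$$\alpha!\,c_\alpha(u)=\Lambda\Big(\prod_lf(u_l)g^{(\alpha_l)}(u_l)\Big),$$
which vanishes whenever $\max_l\alpha_l<\kappa$. Lemma 5 then forces $(n+2)(\kappa-1)\le3m-6$, contradicting (5). ∎

Choose a basis of $W_{C_0}$ consisting of $K$ product forms, and append zero forms if $M>K$. By Proposition 2 and Lemma 1, a Haar-random interferometer on $M\geq K$ modes is almost surely complete. If $n\geq3m-7$, then $\kappa=2$ and $K=4m-4$. This completes the proof of Theorem 2. ∎

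## Appendix D: Threshold detectors

By (A2), an $n$-fold coincidence on a set $S$ of outputs has symbol $n!\prod_{i\in S}\ell_i$. For any $S$, the event that no detector outside $S$ clicks has symbol $(\sum_{i\in S}\ell_i)^n$. By inclusion–exclusion, the latter symbols span the visible space of all click patterns.

### 1. Product forms in general position

**Lemma 6.** *There is a sequence of product forms $\ell_1,\ell_2,\dots$ with the following property. If $p$ and $N$ are positive integers with $p(N-K+1)\geq n$, then the degree-$n$ monomials in $\ell_1,\dots,\ell_N$ with all exponents at most $p$ span $P_n$.*

*Proof.* Multiplication by $C$ is injective and depends linearly on $C$, so $W_C$ varies continuously near $C_0$. By Proposition 2, $W_C^n=P_n$ for all $C$ close enough to $C_0$. A general polynomial of bidegree $(\kappa,\kappa)$ is irreducible by Bertini's theorem, so we may take such a $C$ to be irreducible.

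For each point of the curve $C(u,t)=0$, the form $f(u)g(t)$ lies in $W_C$. A proper subspace of $W_C$ contains this form for only finitely many points. Indeed, take a functional that vanishes on the subspace but not on $W_C$. Its polynomial is coprime to $C$, and so has finitely many zeros on the curve. We can therefore choose points successively so that any $K$ of the resulting forms $\ell_i$ are a basis of $W_C$.

It remains to show that the admissible monomials of degree $e$ span $W_C^e$ for each $e\le n$. This is a standard fact on products of linear forms (compare [20]), and follows by induction on $e$. In an admissible monomial $\nu$ of degree $e-1<n$, fewer than $N-K+1$ exponents equal $p$. At least $K$ of the forms can thus multiply $\nu$ admissibly, and they span $W_C$. Hence $\nu W_C$ lies in the span of the admissible monomials of degree $e$. ∎

### 2. Proof of Theorem 3

*Coincidences.* Take $p=1$ and $N=n+K-1$ in Lemma 6. The squarefree monomials then span $P_n$, and Lemma 1 gives the upper bound.

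Conversely, completeness requires $\binom Mn\geq D_n^2$. This is (C1) with $M-n$ in place of $M-1$, so $M-n\ge2r+r^2/n$.

*All click patterns.* Take $N=2K$, $b=\lceil\log_2(1+n/K)\rceil$ and $p=2^b-1$, so that $p(N-K+1)\geq n$. Consider the $Nb$ product forms $2^a\ell_i$, with $0\le a<b$ and $i\le N$. Their subset sums are the forms $\sum_ic_i\ell_i$ with $c\in\{0,\dots,p\}^N$.

For $|\beta|=n$ and $\max_i\beta_i\le p$, taking finite differences gives
$$\sum_{0\le c\le\beta}(-1)^{n-|c|}\prod_i\binom{\beta_i}{c_i}\Big(\sum_ic_i\ell_i\Big)^n=n!\prod_i\ell_i^{\beta_i}.$$
By Lemma 6, the $n$-th powers of the subset sums therefore span $P_n$. Lemma 1 shows that a Haar-random interferometer with
$$2K\lceil\log_2(1+n/K)\rceil$$
outputs is almost surely complete. For $n\le m$, this number is $2K=O(m^2/n)$. For $n>m$, we have $m\le K\le8m$, so it is $O(m\log(2+n/m))$.

Conversely, there are at most $2^M$ click patterns, so completeness requires
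$$2^M\geq D_n^2\geq(1+n/r)^{2r}.$$
Click patterns are also a coarse-graining of photon counts, so $M\geq M_{\rm PNR}=\Omega(m+m^2/n)$. Together, these two inequalities give the matching lower bound. ∎
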